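# The conjugate of piecewise rational and piecewise quadric convex functions in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugating a rational function over a polytope is one step in computing the convex envelope of a piecewise quadratic function. Kumar and Lucet described this conjugate for a single bivariate piece (square of an affine function over an affine function), assuming a conjecture about one vertex. We show that the conjecture is false as stated and prove their conclusion without it, in every dimension and for every continuous convex function that is piecewise quadratic-over-linear on a polytope. The conjugate has a parabolic subdivision and explicit expressions. In fixed dimension it is computed in linear time.

We then introduce a larger class, the piecewise quadric functions, and prove that it is closed under conjugation in every dimension. For full-dimensional domains in at most three variables, it contains every closed convex function whose epigraph and conjugate epigraph are both bounded by finitely many quadrics. This characterization fails from four variables on.

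## 1 Introduction

Computational convex analysis needs classes of functions that have a finite description and keep it under the Legendre–Fenchel transform $f^*(s)=\sup_x[\langle s,x\rangle-f(x)]$. Sampled functions can be conjugated in linear time [17], but exact algorithms have centred on convex piecewise linear-quadratic (PLQ) functions. That class is closed under conjugation [19, Theorem 11.14], and linear-time bivariate algorithms appear in [4, 6]. The same closure theorem shows that the polar of a piecewise semi-ellipsoid is a piecewise semi-ellipsoid [15].

Convex envelopes lead outside the PLQ class. The envelope of $xy$ over a polygon has pieces that are a quadratic divided by an affine function [16], even when the polygon is not convex [5].

Kumar and Lucet [13] studied one such piece, $r=\xi_1^2/\xi_2+\xi_0$ with affine $\xi_i$, over a polygon. Their main result [13, Theorem 2] states that the conjugate has a parabolic subdivision. On each member it is affine, quadratic, or of the form $\psi_1/(\zeta\sqrt{\psi_{1/2}})+\psi_0$ with affine $\psi_i$. The result assumes their Conjecture 1: the subdifferential at a vertex where $\xi_1=\xi_2=0$ is a parabolic region.

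Karmarkar and Lucet [11, 12] specialized that computation to envelopes of $xy$ over triangles, whose conjugates are piecewise quadratic, and used it in algorithms for nonconvex bivariate PLQ functions. These works conjugate rational pieces in two variables, one piece at a time. A single denominator can also be removed by a projective change of variables [3, 7], but that device does not handle different denominators on different pieces.

We strengthen the theorem of [13] in three ways.

1. We remove the conjecture, and we allow any dimension, any number of pieces, and any convex quadratic-over-linear expression on each piece (Theorems 1 and 2).
2. We prove that the piecewise quadric functions are closed under conjugation (Theorem 3). This class contains the functions above and all convex PLQ functions. It also allows poles, square roots, and unbounded or curved domains.
3. We show that in at most three variables, and only then, this is the largest class for which both $f$ and $f^*$ are described by quadrics (Theorem 4 and Example 2).

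The face-by-face strategy follows [4, 6, 13]. Theorem 3 uses two classical ideas: polarity is a valuation [14, 1], and removing a convex set from a polytope leaves a set whose closed convex hull is a polytope [8].

After the definitions of Section 2, Section 3 subdivides the domain of the conjugate and Section 4 gives its expressions. Section 5 treats piecewise quadric functions, and Section 6 lists open questions.

## 2 Preliminaries and notations

We write $|\cdot|$ for the Euclidean norm, $I_P$ for the indicator function of $P$, and $\partial f(S)=\bigcup_{x\in S}\partial f(x)$. For $(s,z)\in\mathbb R^d\times\mathbb R$, let $a_{s,z}(x)=\langle s,x\rangle-z$. This function *supports* $f$ at $x$ if $a_{s,z}\le f$ with equality at $x$. Equivalently, $s\in\partial f(x)$ and $z=f^*(s)$.

We use two facts on semialgebraic sets [2]. Such a set is a finite union of connected analytic manifolds, and taking its closure adds a set of smaller dimension.

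A polynomial on $\mathbb R^d$ is *parabolic* if it is affine, or equals $\pm(s_1^2+\dots+s_j^2-s_d)$ with $j<d$ in some affine coordinates. Completing squares shows that a convex quadratic polynomial which is affine and nonconstant along some line is parabolic.

A *parabolic region* is defined by finitely many inequalities $\varphi\le0$ with $\varphi$ parabolic. A *parabolic subdivision* is a finite cover of $\mathbb R^d$ by parabolic regions, any two of which meet within the zero set of a nonconstant parabolic polynomial. For $d=2$, it is a parabolic subdivision in the sense of [13].

Every finite cover by parabolic regions is refined by a parabolic subdivision. Indeed, list the nonconstant polynomials $\varphi_i$ that occur, and take the sets $\{\pm\varphi_i\le0\text{ for all }i\}$ for those choices of signs whose strict version is feasible.

Let $\mathcal P$ be a polytopal complex whose union is a $d$-dimensional polytope $P\subset\mathbb R^d$. Its nonempty members are called *faces*. A function $f$ with domain $P$ is *piecewise rational* if it is convex and continuous on $P$, and $f=q/\ell$ on the interior of each $d$-dimensional face. Here $q$ has degree at most two, $\ell$ is affine and positive on that interior, and both depend on the face.

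**Lemma 1 (Normal form).** *Let $f$ be piecewise rational. For every face $F$ there are $k_F\ge0$ and affine maps $\xi_0,\xi_2:\operatorname{aff}F\to\mathbb R$ and $\xi_1:\operatorname{aff}F\to\mathbb R^{k_F}$ such that the components of $(\xi_1,\xi_2)$ are linearly independent, $\xi_2>0$ on $\operatorname{ri}F$, and*
$$f=\frac{|\xi_1|^2}{\xi_2}+\xi_0\quad\text{on }F\cap\{\xi_2>0\}.\tag{1}$$
*Moreover, $|\xi_1|\le\kappa\xi_2$ on $F$ for some $\kappa$, and $f=\xi_0$ on $F\cap\{\xi_2=0\}$. If $k_F\ge1$, then $f$ is not affine on $F$, and every affine denominator of $f$ on $\operatorname{ri}F$ is a multiple of $\xi_2$. Finally, $f$ is Lipschitz on $P$.*

*Proof.* Suppose $f=q/\ell$ on $\operatorname{ri}F$. Homogenize $q$ and $\ell$ to a quadratic form $Q$ and a linear form $\ell$ on the span of $F\times\{1\}$. The perspective $Q/\ell$ is convex on an open cone, so $Q$ is positive semidefinite on $\ker\ell$. Write $Q(Y)=|AY|^2$ there, with $A$ onto $\mathbb R^{k_F}$.

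Fix $X_0$ with $\ell(X_0)=1$ and decompose $X=Y+\ell(X)X_0$. Then $Q(X)=|AY|^2+\ell(X)\xi_0(X)$ with $\xi_0$ linear. This gives (1) with $\xi_1=AY$ and $\xi_2=\ell$. If $k_F\ge1$, the form $\xi_2$ does not divide $|\xi_1|^2$, so it divides every other homogenized denominator.

By continuity, $|\xi_1|^2=\xi_2(f-\xi_0)$ on $F$, so $\xi_1$ vanishes on $F$ wherever $\xi_2$ does. Hence $|\xi_1|\le\kappa\xi_2$ at the vertices for some $\kappa$, and then on $F$ by convexity. It follows that $f=\xi_0$ where $\xi_2=0$.

On a face of $F$, either $\xi_2$ vanishes identically or it is positive on the relative interior. So $f$ again has the form $q/\ell$ there, and the argument reaches every face. The gradient of (1) is a polynomial in the bounded vector $\xi_1/\xi_2$, so $f$ is Lipschitz. ∎

When $k_F=0$ we take $\xi_2=1$. For a given face, set $\theta=\xi_1/\xi_2$ and $\tau_{t,\rho}=2\langle t,\xi_1\rangle-\rho\xi_2+\xi_0$. Completing the square, as in the quadratic transform of fractional programming [20], gives
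$$f-\tau_{t,\rho}=\xi_2\left(|\theta-t|^2+\rho-|t|^2\right).\tag{2}$$
Thus, when $\xi_2(x)>0$, the affine function tangent to $f|_F$ at $x$ is $\tau^F_x=\tau_{\theta(x),|\theta(x)|^2}$.

## 3 The domain of the conjugate

In this section and the next, $f$ is piecewise rational. Since $P$ is compact, $f^*$ is finite and continuous, and $\partial f(P)=\mathbb R^d$. Call a face $F$ *essential* if $k_F=\dim F$, and define its *cell* as $R_F=\operatorname{cl}\partial f(\operatorname{ri}F)$. Every vertex is essential.

**Proposition 1 (Inessential faces).** *If $k_F<\dim F$, then $\partial f(\operatorname{ri}F)$ has measure zero.*

*Proof.* Let $s\in\partial f(\operatorname{ri}F)$. Its restriction to the direction space of $F$ is the linear part of some $\tau_{t,|t|^2}$. These restrictions lie in a polynomial image of $\mathbb R^{k_F}$ inside a space of larger dimension. ∎

Now let $F$ be essential with $\dim F\ge1$. The components of $(\xi_1,\xi_2)$ form a basis of the affine functions on $\operatorname{aff}F$. In particular,
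$$2\langle\alpha,\xi_1\rangle+\beta\xi_2=1\tag{3}$$
for unique $\alpha$ and $\beta$, so $\xi_2>0$ on all of $F$ by Lemma 1. Likewise, $a_{s,z}=\tau_{t,\rho}$ on $\operatorname{aff}F$ for a unique pair
$$t=t_0(s)-z\alpha,\qquad\rho=\rho_0(s)+z\beta,\tag{4}$$
where $t_0$ and $\rho_0$ are affine. Put $\Phi(s,z)=|t|^2-\rho$. We define a finite set $\Lambda_F$ of affine functions of $(s,z)$, of two kinds.

*Facets of $F$.* Write each facet inequality of $F$ as $\langle\gamma,\xi_1\rangle+\delta\xi_2\ge0$, and put $\langle\gamma,t\rangle+\delta$ in $\Lambda_F$. These functions are all nonnegative exactly when $t\in\theta(F)$.

*Faces $G$ having $F$ as a facet.* Let $(\eta_0,\eta_1,\eta_2)$ be the normal form on $G$. Since $f$ is not affine on $F$, we have $\eta_2>0$ on $\operatorname{ri}F$. By Lemma 1 we may rescale so that $\eta_2=\xi_2$ on $F$. Then $\eta_1/\eta_2=A_G(\theta)$ on $F$ for an affine map $A_G$. Choose $p\in G\setminus F$ and $v\in F$, and for an affine function $a$ let
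$$D(a)=a(p)-\frac{\eta_2(p)}{\eta_2(v)}\,a(v).$$
Put in $\Lambda_F$ the function
$$\lambda_G(s,z)=2\langle A_G(t),D(\eta_1)\rangle+D(\eta_0)-D(a_{s,z}).$$
Because $D(\eta_2)=0$, whenever $a_{s,z}=\tau^F_x$ on $\operatorname{aff}F$ we have
$$\lambda_G(s,z)=D(\tau^G_x-a_{s,z})=\tau^G_x(p)-a_{s,z}(p).\tag{5}$$

**Proposition 2 (Essential faces).** *Let $F$ be essential with $\dim F\ge1$. Then $s\in R_F$ and $z=f^*(s)$ if and only if*
$$\Phi(s,z)=0\quad\text{and}\quad\lambda(s,z)\ge0\ \text{ for all }\lambda\in\Lambda_F.\tag{6}$$
*The cell $R_F$ is a finite union of parabolic regions.*

*Proof.* Fix $x\in\operatorname{ri}F$. Every face $H$ containing $x$ contains $F$, and its denominator is positive at $x$ because $f$ is not affine on $F$. By convexity, $a_{s,z}$ supports $f$ at $x$ if and only if $a_{s,z}(x)=f(x)$ and $a_{s,z}\le\tau^H_x$ on each such $H$.

The tangent cone of $H$ at $x$ is generated by the directions of $F$ and of the faces $G\subset H$ having $F$ as a facet. By (5), support at $x$ is therefore equivalent to
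$$t=\theta(x),\qquad\rho=|\theta(x)|^2,\qquad\lambda_G\ge0\text{ for all }G.\tag{7}$$

System (6) says that (7) holds for some $x\in F$. Now (7) is a linear system in $(s,z)$ with a fixed matrix and a right-hand side continuous in $x$. It is feasible for $x\in\operatorname{ri}F$, since $f$ is Lipschitz. By Hoffman's bound [9], the distance to the solution set of a feasible linear system is at most a constant, depending only on the matrix, times the violation. So every solution of (6) is a limit of solutions of (7) with $x\in\operatorname{ri}F$. The first claim follows because (6) defines a closed set and $f^*$ is continuous.

For the second claim, let $\lambda_0=2\langle\alpha,t\rangle+\beta=-\partial\Phi/\partial z$. By (3), $\lambda_0=1/\xi_2(x)>0$ on the solutions of (6). Consider the interval
$$J(s)=\{z:\lambda(s,z)\ge0\text{ for all }\lambda\in\Lambda_F\cup\{\lambda_0\}\}.$$
The function $\Phi(s,\cdot)$ is strictly decreasing on $J(s)$, and it is unbounded toward any infinite end of $J(s)$. Hence $s\in R_F$ if and only if $J(s)\ne\emptyset$, $\Phi\ge0$ at the lower endpoint, and $\Phi\le0$ at the upper endpoint. Infinite endpoints impose no condition.

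Split the polyhedron $\{s:J(s)\neq\emptyset\}$ according to which constraints give the endpoints. This writes $R_F$ as a finite union of polyhedra, each cut by at most two inequalities $\pm\Phi(s,\mu(s))\le0$. Here $z=\mu(s)$ is one of the hyperplanes $\lambda=0$.

It remains to show that the convex quadratic $\Phi(s,\mu(s))$ is parabolic. Choose $e\in\mathbb R^{d+1}$ with $a_e=\xi_2$ on $\operatorname{aff}F$. If $\lambda=\lambda_G$, choose it with $a_e=\eta_2$ on $\operatorname{aff}G$. Moving along $e$ leaves $t$ and $\lambda$ unchanged and decreases $\rho$ at unit rate. Thus $\Phi$ is affine and nonconstant along a line of the hyperplane $\lambda=0$, as required. ∎

We turn to the vertices. Call a face $G$ *singular at* its vertex $v$ if $k_G=\dim G-1$ and its denominator $\xi_2$ vanishes at $v$. The components of $(\xi_1,\xi_2)$ are then coordinates on $\operatorname{aff}G$ centred at $v$. Since $|\xi_1|\le\kappa\xi_2$, the tangent cone of $G$ at $v$ is, in these coordinates, the cone over a polytope $T_G\times\{1\}$. Also
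$$f(v)+\langle s,\cdot-v\rangle=\tau_{t_G(s),\rho_G(s)}\quad\text{on }\operatorname{aff}G$$
for a surjective affine map $s\mapsto(t_G,\rho_G)$.

**Proposition 3 (Vertices).** *A vector $s$ belongs to $R_v=\partial f(v)$ if and only if*

1. *$\langle s,p-v\rangle\le f'(v;p-v)$ for every edge $[v,p]$, and*
2. *for every face $G$ singular at $v$, either $t_G(s)\notin\operatorname{int}T_G$ or $|t_G(s)|^2\le\rho_G(s)$.*

*In particular, $R_v$ is a finite union of parabolic regions.*

*Proof.* Condition 1 is necessary by the subgradient inequality, and condition 2 by (2).

Conversely, translate $v$ to $0$. Assume condition 1 holds and $s\notin\partial f(0)$. Let $h(u)=f'(0;u)-\langle s,u\rangle$. Choose a face $G\ni0$ of least dimension such that $h$ takes a negative value on the pointed cone $\Gamma$ generated by $G$. Then $h\ge0$ on the relative boundary of $\Gamma$.

If $\xi_2(0)>0$, then $h$ is linear on $\Gamma$, which contradicts condition 1. Hence $\xi_1$ and $\xi_2$ vanish at $0$. On $\Gamma$, the function $h$ is therefore $|\xi_1|^2/\xi_2$ plus a linear function, with the quotient read as $0$ where $\xi_2=0$.

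Suppose $\xi_1(w)=0$ and $\xi_2(w)=0$ for some nonzero $w$ in the span of $G$. Take $u\in\Gamma$ with $h(u)<0$. The function $h$ is affine on $\Gamma\cap(u+\mathbb Rw)$, which is a segment or a ray, and it is nonnegative at each endpoint. In the case of a ray, say with direction $w$, the vector $w$ lies in the relative boundary of $\Gamma$ because $\xi_2(w)=0$. The slope along the ray is then $h(w)\ge0$. Both cases contradict $h(u)<0$.

So $G$ is singular at $0$. By (2), on the slice $T_G\times\{1\}$ we have $h=|\theta-t_G|^2+\rho_G-|t_G|^2$. Its minimum there is negative and is not attained on the boundary. Hence $t_G\in\operatorname{int}T_G$ and $\rho_G<|t_G|^2$, so condition 2 fails.

Finally, the complement of $\operatorname{int}T_G$ is a finite union of closed half-spaces, and $|t_G|^2-\rho_G$ is parabolic. ∎

The next result settles Conjecture 1 of [13]. The worked examples [13, Example 2] and [12, Table 1] already list the set in question as several regions. We show that this cannot be avoided.

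**Corollary 1 (Singular vertex in the plane).** *Let $d=2$, and let $f$ consist of one non-affine piece $\xi_1^2/\xi_2+\xi_0$ with $\xi_1(v)=\xi_2(v)=0$ at a vertex $v$ of $P$. Then $\partial f(v)$ is a union of two parabolic regions. It is not the solution set of any finite system of quadratic inequalities, so it is not a parabolic region.*

*Proof.* Write $T_P=[l,u]$ with $l<u$. By (2), in the coordinates $(t,\rho)$,
$$\partial f(v)=\Big\{\rho\ge\max_{l\le\theta\le u}(2\theta t-\theta^2)\Big\}.$$
This is the union of $\{\rho\ge t^2\}$ and the polyhedron
$$\{\rho\ge2lt-l^2,\ \ \rho\ge2ut-u^2,\ \ \rho\ge(l+u)t-lu\}.$$
The boundary of $\partial f(v)$ contains an arc of $\rho=t^2$. In a finite defining system, some nonzero polynomial would vanish at infinitely many points of that arc, and so would be a constant multiple of $\rho-t^2$. But $\partial f(v)$ has points strictly on both sides of this parabola. ∎

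Propositions 1–3 combine as follows.

**Theorem 1 (Parabolic domain).** *For every piecewise rational function on $\mathbb R^d$, the cells of the essential faces cover $\mathbb R^d$, have pairwise disjoint interiors, and are refined by a parabolic subdivision.*

*Proof.* The complement of the union of the cells is open, and it has measure zero by Proposition 1. So it is empty. If $s\in\partial f(\operatorname{ri}F)\cap\partial f(\operatorname{ri}G)$ with $F\ne G$, then $f^*$ is not differentiable at $s$. Such points form a null set, and closing the semialgebraic sets $\partial f(\operatorname{ri}F)$ adds only null sets. The refinement exists by Propositions 2 and 3. ∎

## 4 Conjugate expressions

It remains to give the value of $f^*$ on each cell. For an essential face with $\alpha\ne0$, let $t_0^\perp$ be the component of $t_0$ orthogonal to $\alpha$, and set
$$\Delta(s)=\beta^2+4\beta\langle\alpha,t_0\rangle+4|\alpha|^2\big(\rho_0-|t_0^\perp|^2\big).$$
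The three expressions are
$$g_l(s)=\langle s,v\rangle-f(v),\qquad g_q(s)=\frac{|t_0|^2-\rho_0}{\beta},\qquad g_f(s)=\frac{2\langle\alpha,t_0\rangle+\beta-\sqrt{\Delta(s)}}{2|\alpha|^2}.$$

For the complexity bound, the input consists of the vertex coordinates, the expressions on the $d$-dimensional faces, and the $N$ *incidences* $(F,G)$ in which $F$ is a facet of $G$. Arithmetic operations, comparisons and square roots have unit cost.

**Theorem 2.** *Let $f$ be a piecewise rational function on $\mathbb R^d$. Then $f^*$ has a parabolic subdivision with one expression on each member. On the cell of an essential face $F$:*

- *$f^*=g_l$ if $F=\{v\}$ is a vertex;*
- *$f^*=g_q$ if $\dim F\ge1$ and the denominator is constant on $F$;*
- *$f^*=g_f$ otherwise, and $\Delta$ is a concave parabolic polynomial whose quadratic part has rank $\dim F-1$.*

*These expressions and the cell descriptions of Propositions 2 and 3 are computed in $O(d^3N)$ operations. The descriptions use at most $2N$ linear inequalities and at most one quadratic condition per face.*

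*Proof.* The subdivision is given by Theorem 1.

**Case 1 (Vertices).** The formula is the equality $f(v)+f^*(s)=\langle s,v\rangle$ for $s\in\partial f(v)$.

**Case 2 (Constant denominator).** By Proposition 2 and (4), $z=f^*(s)$ solves
$$\Phi(s,z)=|\alpha|^2z^2-(2\langle\alpha,t_0\rangle+\beta)z+|t_0|^2-\rho_0=0.\tag{8}$$
By (3), the denominator is constant exactly when $\alpha=0$. In that case (8) gives $g_q$.

**Case 3 (Nonconstant denominator).** The discriminant of (8) is $\Delta$. We saw that $\partial\Phi/\partial z<0$ on the solutions of (6), so $z$ is the smaller root, which is $g_f$. The map $(s,z)\mapsto(t,\rho)$ is onto. The coordinates of $t^\perp$ and the form $\beta\langle\alpha,t\rangle+|\alpha|^2\rho$ are linearly independent, and by (4) they do not depend on $z$. They are therefore part of an affine coordinate system for $s$, which proves the claim on $\Delta$.

**Complexity.** Compute affine bases of the faces by increasing dimension, extending the basis of one facet by a point from the basis of another. Compute normal forms by decreasing dimension, as in Lemma 1.

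A face is singular at no more than one vertex, namely the common zero of $\xi_1$ and $\xi_2$. Each facet through that vertex is an edge or is itself singular there, so the vertex is identified by scanning the facets.

Each face then yields at most one expression and one quadratic condition. Each incidence $(F,G)$ yields at most one inequality for $R_F$, and at most one for $R_G$ or $T_G$. Every step is linear algebra in dimension at most $d+1$. ∎

In the setting of [13] we have $k_F\le1$, so only vertices and edges are essential. An $n$-gon gives at most $2n$ cells, each a union of a bounded number of parabolic regions. On an edge $\Delta$ is affine, so the fractional form of [13] reduces to an affine function minus the square root of an affine function.

**Example 1.** Let $f(x)=(1+x_1^2)/x_2$ on $P=[-1,1]\times[1,2]$. Here $k_P=2$, so this function is not covered by [13], and all nine faces are essential. With $w=-4s_2-s_1^2$,
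$$f^*(s)=\begin{cases}
-\sqrt w & 1\le w\le4,\ s_1^2\le w,\\
-1-w/4 & w\ge4,\ |s_1|\le2,\\
-(1+w)/2 & w\le1,\ |s_1|\le1,\\
|s_1|-2\sqrt{-2s_2} & s_1^2\ge w,\ -2\le s_2\le-1/2,\\
|s_1|+s_2-2 & |s_1|\ge2,\ s_2\le-2,\\
|s_1|+2s_2-1 & |s_1|\ge1,\ s_2\ge-1/2.
\end{cases}$$

## 5 Piecewise quadric functions

Theorem 2 takes us out of the piecewise rational class. However, (6) shows that the curved walls between cells come from hyperplanes in the space of the epigraph. This suggests subdividing that space.

A *block* is a set $\{x\in C:|Ax+b|\le\langle c,x\rangle+\delta\}$ with $C$ a polyhedron. A convex set $K$ is *piecewise quadric* if it is covered by finitely many polyhedra $C_i$ such that each $K\cap C_i$ is a block. A proper convex function is piecewise quadric if its epigraph is. Solving for the last coordinate shows that such a function has finitely many expressions. Each is a quadratic over an affine function, or an affine function plus or minus the square root of a quadratic.

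The epigraph of (1) over $F$ is the block
$$\{(x,y):x\in F,\ |(2\xi_1,\ \xi_2-y+\xi_0)|\le\xi_2+y-\xi_0\}.$$
So piecewise rational functions are piecewise quadric. The same formula covers convex PLQ functions, and closed convex piecewise quadratic-over-linear functions with poles or unbounded pieces.

We work with cones. Let $\mathbb L=\{(u,\sigma):|u|\le\sigma\}$. A *second-order cone* is a set $L=M^{-1}\mathbb L$ with $Mx=(Ax,\langle c,x\rangle)$. Its form is $Q(x)=|Ax|^2-\langle c,x\rangle^2$, and we also write $Q$ for the symmetric matrix. We call $L\subset\mathbb R^n$ *round* if $M$ can be chosen onto $\mathbb R^{k+1}$ with $k\ge2$.

A linear section of $\mathbb L$ is $\{0\}$, a ray, or again a Lorentz cone. So every second-order cone is round or polyhedral. The form of a round cone is irreducible, and the boundaries of two distinct round cones meet in dimension at most $n-2$.

A *conic block* is the intersection of a polyhedral cone with a second-order cone. For cones, "piecewise quadric" will mean that the $C_i$ are polyhedral cones and the blocks are conic.

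Let $[K]$ be the function equal to $1$ on $K$ and $0$ elsewhere. Let $\mathcal A$ be the set of integer combinations of the functions $[B]$, with $B$ a conic block. We write $K^\circ$ for the polar cone of $K$.

**Lemma 2 (Gluing).** *Let $K\subset\mathbb R^n$ be a closed convex cone with nonempty interior. Take second-order cones $L_1,\dots,L_m$ and a finite arrangement of linear hyperplanes that includes the coordinate hyperplanes. Suppose that, for each open cell $\Omega$ meeting $K$, every connected component of $\Omega\setminus K$ is a component of some $\Omega\setminus L_j$. Then $K$ is piecewise quadric.*

*Proof.* There are finitely many such components. Let $U$ be a component of both $\Omega\setminus K$ and $\Omega\setminus L_j$. Let $H$ be an open linear half-space that meets $U$ and misses $K$ or misses $L_j$. Since $\Omega\cap H$ is connected, $\Omega\cap H\subset U$. This has two consequences.

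First, by separation, $U$ is a union of such sets $\Omega\cap H$. The cone $\operatorname{cl}\Omega$ is pointed, so the extreme rays of $\operatorname{cl}(\Omega\cap H)$ lie in faces of $\operatorname{cl}\Omega$ of dimension at most two. The cone $C_U=\operatorname{cl}\operatorname{conv}U$ meets each of these faces in a polyhedral cone. The sum of those polyhedral cones contains $U$, so it equals $C_U$. Thus $C_U$ is polyhedral.

Second, suppose $x\in\operatorname{conv}U$ lies outside $K$ or outside $L_j$. An open half-space that contains $x$ and misses that cone must meet $U$, so $x\in U$. Hence $K$ and $L_j$ coincide on $\operatorname{conv}U=\operatorname{int}C_U$.

Refine the arrangement by the facet hyperplanes of all the $C_U$. A new open cell $\Omega'$ that meets $K$ either lies in $K$ or satisfies $K\cap\Omega'=L_j\cap\Omega'$ for some $j$. By convexity, the same holds for $\operatorname{cl}\Omega'$. These closures cover $K=\operatorname{cl}\operatorname{int}K$. ∎

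**Proposition 4 (Recognition).** *A closed convex cone $K$ is piecewise quadric if and only if $[K]\in\mathcal A$.*

*Proof.* If each $K\cap C_i$ is a conic block, then so is each $K\cap C_{i_1}\cap\dots\cap C_{i_r}$. Inclusion–exclusion gives $[K]\in\mathcal A$.

Conversely, let $[K]\in\mathcal A$. After restricting to the span of $K$, we may assume that $K$ has nonempty interior. Write $[K]=\sum_i\pm[C_i\cap L_i]$, with each $L_i$ round or the whole space. Take the arrangement of the hyperplanes defining the $C_i$ and the coordinate hyperplanes. On an open cell $\Omega$ meeting $K$, collecting terms gives
$$[K]=m_0+\sum_jm_j[L_j],$$
where the $L_j$ are distinct round cones, $m_j\ne0$, and $\partial L_j$ meets $\Omega$.

The points of $\Omega\cap\partial L_j$ on no other $\partial L_i$ are dense in $\Omega\cap\partial L_j$. Near such a point, $K$ coincides with $L_j$ or with its complement. The latter is impossible because $K$ is closed. Hence $m_j=1$ and $\Omega\cap\partial L_j\subset\partial K$.

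The connected set $\Omega\cap\operatorname{int}K$ therefore meets $L_j$ and misses $\partial L_j$, so it lies in every $L_j$. Evaluating at one of its points determines $m_0$, and we obtain
$$1-[K]=\sum_j(1-[L_j])\quad\text{on }\Omega.$$
So $\Omega\setminus K$ is the disjoint union of the open sets $\Omega\setminus L_j$, and Lemma 2 applies. ∎

We use the following known result [1, Theorem IV.1.5], see also [14]: for closed convex cones $K_i$,
$$\sum_im_i[K_i]=0\quad\Longrightarrow\quad\sum_im_i[K_i^\circ]=0.\tag{9}$$
For a linear map $\pi$ we have $\operatorname{cl}(\pi K)=((\pi^T)^{-1}K^\circ)^\circ$. So the operation $K\mapsto\operatorname{cl}(\pi K)$ also preserves such linear relations.

**Lemma 3 (Projection).** *If $K$ is a closed convex cone with $[K]\in\mathcal A$ and $\pi$ is a coordinate projection, then $[\operatorname{cl}\pi K]\in\mathcal A$.*

*Proof.* By the remark above and induction, it suffices to treat a conic block $K=C\cap L$ and $\pi(x,y)=x$ with $y\in\mathbb R$. Let $e=(0,1)$. For $x\in\pi C$, the fibre of $C$ is an interval with endpoints $l(x)\le u(x)$. Each endpoint is piecewise linear or identically infinite.

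**Case 1 ($Q(e)>0$).** The minimizer $m(x)$ of $Q(x,\cdot)$ is linear in $x$. We claim that every nonempty fibre of $L$ contains $m(x)$. Let $(x,y)\in L$ with $y\ne m(x)$. Then $\langle c,(x,y)\rangle>0$, since otherwise $M(x,y)=0$ and $y$ would be a critical point. As $y$ moves to $m(x)$, the form $Q$ is negative, so $\langle c,\cdot\rangle$ stays positive. This proves the claim.

Let $\sigma(x)$ be the point of the fibre of $C$ nearest to $m(x)$. Then
$$\pi K=\{x\in\pi C:(x,\sigma(x))\in L\}.$$
Since $\sigma$ is piecewise linear, $\pi K$ is piecewise quadric.

**Case 2 ($Q(e)\le0$).** By symmetry assume $e\in L$. If $u$ is finite, the same formula holds with $\sigma=u$. Otherwise $\pi K=\pi C\cap\pi L$, and $\pi L$ is determined by $L+\mathbb Re=M^{-1}(\mathbb L+\mathbb RMe)$.

If $Me=0$, then $\pi L$ is a second-order cone. If $Me\in\operatorname{int}\mathbb L$, then $\pi L$ is the whole space. In the remaining case, $\pi L$ is the union of a set $\{h<0\}$, with $h$ linear, and a subspace of $\{h=0\}$. Then $\operatorname{cl}\pi K$ is polyhedral. ∎

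**Theorem 3 (Closure under conjugation).** *For every $d$, a closed proper convex function $f$ on $\mathbb R^d$ is piecewise quadric if and only if $f^*$ is.*

*Proof.* Since $f^{**}=f$, one implication suffices. For a nonempty closed convex set $S$, let $\widehat S$ be the closed cone generated by $S\times\{1\}$. Put $K=\widehat{\operatorname{epi}f}$.

Let the nonempty blocks $B_i=\operatorname{epi}f\cap C_i$ cover $\operatorname{epi}f$. The cones $\widehat B_i$ are conic blocks and cover $K$. Also $\widehat B_i=K\cap\widehat C_i$, because the recession cone of a nonempty intersection of closed convex sets is the intersection of their recession cones. So $[K]\in\mathcal A$.

The polar of a conic block $B=C\cap M^{-1}\mathbb L$ is $\operatorname{cl}(C^\circ-M^T\mathbb L)$. This is the closed projection of the conic block
$$\{(y,w):y+M^Tw\in C^\circ,\ w\in\mathbb L\}.$$
Hence $[B^\circ]\in\mathcal A$ by Lemma 3. By (9), $[K^\circ]\in\mathcal A$, so $K^\circ$ is piecewise quadric by Proposition 4. Therefore its affine section
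$$\operatorname{epi}f^*=\{(s,z):(s,-1,-z)\in K^\circ\}$$
is piecewise quadric. ∎

The definition requires hyperplanes between the quadric pieces. We now show that in low dimension this requirement is forced. Call a set *bounded by quadrics* if its boundary lies in finitely many zero sets of nonzero polynomials of degree at most two.

**Theorem 4 (Maximality).** *Let $d\le3$, and let $f$ be a closed proper convex function on $\mathbb R^d$ such that $\operatorname{dom}f$ and $\operatorname{dom}f^*$ have nonempty interiors. Then $f$ is piecewise quadric if and only if both $\operatorname{epi}f$ and $\operatorname{epi}f^*$ are bounded by quadrics.*

*Proof.* Necessity follows from Theorem 3. For sufficiency, let $K=\widehat{\operatorname{epi}f}\subset\mathbb R^n$, where $n=d+2\le5$. Its polar is linearly isomorphic to $\widehat{\operatorname{epi}f^*}$ [18, Theorem 14.4]. Both cones have nonempty interior, and each boundary is covered by the zero sets of finitely many irreducible forms of degree at most two. Each cone is the closure of a union of components of the complement of these zero sets, so it is semialgebraic.

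We use the following observation for both cones. If, near a boundary point, the boundary lies in a smooth hypersurface, then near that point the cone is one closed side of the hypersurface.

**Step 1 (Ordinary points).** Consider a point of $\partial K$ that lies on only one of the zero sets and is a smooth point of it. Near this point $K=\{Q\le0\}$ for an irreducible form $Q$. If $Q$ is quadratic, convexity makes it positive semidefinite on the tangent hyperplane. It then has exactly one negative eigenvalue and, being irreducible, at least two positive ones.

So near this point $K$ coincides with a half-space or a round cone from a finite list. Call any boundary point with this property *ordinary*, and call that half-space or cone its *type*. Ordinary points are dense in $\partial K$.

Discard finitely many hyperplanes containing the boundaries of the half-spaces and the kernels of the forms. By the observation, a remaining non-ordinary point is a limit of ordinary points of two distinct round types $L_1$ and $L_2$. For a fixed pair, such limits form a semialgebraic set $Z\subset\partial L_1\cap\partial L_2$. For $x\in Z$, both $Q_1x$ and $Q_2x$ are outer normals of $K$ at $x$.

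**Step 2 (Seams lie in hyperplanes).** We claim that every connected analytic manifold $S\subset Z$ of dimension $n-2$ lies in a linear hyperplane. Suppose not. Then no open part of $S$ lies in finitely many linear hyperplanes, and we may shrink $S$ freely.

The forms $Q_1$ and $Q_2$ are not proportional, since otherwise $L_2=-L_1$ and $Z\subset\ker Q_1$. If $Q_1x=\mu Q_2x$ and $Q_1x'=\mu'Q_2x'$, then $(\mu-\mu')\langle Q_2x,x'\rangle=0$. Fix one such $x$ with $Q_2x\ne0$, if there is one. All points with dependent gradients then lie in
$$\ker Q_2\ \cup\ \ker(Q_1-\mu Q_2)\ \cup\ (Q_2x)^\perp.$$
So we may assume that $Q_1x$ and $Q_2x$ are independent on $S$. The tangent space of $S$ at $x$ is then $\{Q_1x,Q_2x\}^\perp$.

Let $E_i=\ker Q_i$ and $E=E_1\cap E_2$. Since $\dim(E_1+E_2)\le2(n-3)<n$, we may assume that $S$ misses $E_1+E_2$. If $\dim E=n-3$, then $Q_1$ and $Q_2$ are coprime forms in three variables, and $S$ lies in finitely many proper subspaces. Hence $\dim E\le n-4\le1$.

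For $x\in S$ and $\mu>0$, let $\nu(x,\mu)=(Q_1+\mu Q_2)x$. This point lies in $\partial K^\circ\cap E^\perp$, and $x$ is an outer normal of $K^\circ$ there. The differential of $\nu$ is
$$(u,\gamma)\mapsto(Q_1+\mu Q_2)u+\gamma Q_2x.$$
If it vanishes at $(u,\gamma)$, pairing with $u$ gives $Q_1(u)+\mu Q_2(u)=0$. On $(Q_ix)^\perp$, the form $Q_i$ is positive semidefinite with null space $E_i+\mathbb Rx$. Since $x\notin E_1+E_2$, we get $u\in E+\mathbb Rx$. Independence of the gradients then gives $u\in E$ and $\gamma=0$.

So $\nu$ has constant rank $n-1-\dim E$. After shrinking its domain, its image is a hypersurface $Y$ of $E^\perp$, with tangent space $x^\perp\cap E^\perp$ at $\nu(x,\mu)$.

No open part of $Y$ lies in a hyperplane or an irreducible quadric of $E^\perp$. For a hyperplane or a degenerate quadric, a fixed $w\ne0$ is tangent at all smooth points, which would put an open part of $S$ in $w^\perp$. For a nondegenerate quadric, the tangent space determines the point up to a scalar. This fails for $\nu(x,\mu)$ as $\mu$ varies.

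Shrink $Y$ so that each form in the cover of $\partial K^\circ$ vanishes everywhere or nowhere on it. At least one vanishes everywhere. By the previous paragraph, each such form vanishes on all of $E^\perp$. Hence $\dim E=1$, and each such irreducible form is an equation of the hyperplane $E^\perp$.

By the observation, $K^\circ$ coincides near a point of $Y$ with a half-space bounded by $E^\perp$. Its normal $x$ then lies in $E$, a contradiction. This proves the claim.

**Step 3 (Gluing).** Form an arrangement from the hyperplanes of Steps 1 and 2 and the coordinate hyperplanes. Let $\Omega$ be an open cell meeting $K$. The non-ordinary points of the topological $(n-1)$-manifold $\Omega\cap\partial K$ have dimension at most $n-3$. A subset of codimension at least two does not disconnect a connected manifold [10, Chapter IV]. So each component of $\Omega\cap\partial K$ has a single type and lies in the boundary of that type.

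Let $U$ be a component of $\Omega\setminus K$. For $p\in U$ and $q\in\Omega\cap\operatorname{int}K$, the segment $[p,q]$ crosses $\partial K$ at one point, which depends continuously on $(p,q)$. All these crossings lie in one component of $\Omega\cap\partial K$, of type $L$ say. Letting $p$ tend to a point of $\Omega\cap\partial U$ shows that $\Omega\cap\partial U\subset L$.

For a given $p$, a generic $q$ gives an ordinary crossing. The segment from $q$ to $p$ leaves the convex set $L$ there, so $p\notin L$. Thus $U$ is open and closed in $\Omega\setminus L$, and Lemma 2 applies. Hence $K$ is piecewise quadric, and so is its section $\operatorname{epi}f$. ∎

**Example 2.** Theorem 4 fails for every $d\ge4$. Let $D$ be the unit disk, and let $f(x,y)=|x|+I_D(y)$ on $\mathbb R^2\times\mathbb R^2$. Then $f^*(s,t)=I_D(s)+|t|$. Both domains have nonempty interior, and both epigraphs are bounded by quadrics.

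The connected analytic manifold $\{(x,y,z):z=|x|>0,\ |y|=1\}$ lies in no hyperplane. If $f$ were piecewise quadric, a single second-order inequality would define $\operatorname{epi}f$ near some point of this manifold. But the boundary near such a point contains open parts of two distinct irreducible quadrics. So $f$ is not piecewise quadric. For $d>4$, add the $\ell_1$ norm of the remaining variables.

## 6 Conclusion and future work

The conjugate of a piecewise rational function has a parabolic subdivision and three kinds of expressions in every dimension. No conjecture is needed, and no maximum over the conjugates of the pieces has to be computed. Both the function and its conjugate belong to the piecewise quadric class, which is closed under conjugation and is maximal in the sense of Theorem 4.

Two questions remain. The proof of Theorem 3 passes through hyperplane arrangements and gives no linear bound on the size of the output. It would be useful to extend the algorithm of Theorem 2 to the whole class. For $d\ge4$, we do not know whether products such as Example 2 are the only local obstruction to Theorem 4.
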